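# Local margin conditions and geometric margins in smoothed classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates in classification rest on a margin condition of Mammen–Tsybakov type, and Arlot and Bartlett observed that its parameter can depend strongly on the model. We determine the size of this parameter, for the condition centred at the best classifier of the model, after a small random perturbation of the regression function. The perturbation may be tailored to a class $S$, but it must serve all distributions and all models contained in $S$. When $S$ is closed under exchanging the labels, the answer is the margin of support vector machines.

On a finite domain, the best parameter at perturbation level $\sigma$ is $\sigma$ times the largest geometric margin with which $S$ embeds in a Hilbert space, up to logarithms of the sizes of the class and the domain. On a general domain, we consider dominated marginals and add one point at which all classifiers agree. If $S$ has VC dimension $V$, the corresponding minimax excess risk of proper learning is then $\sqrt{A(n\sigma^2)/n}$ within a factor of order $V\ln n$, where $A$ is the best soft-margin objective of a bounded kernel on $S$. For models made of half-spaces and bounded densities, the exponent of $1/n$ is $1$ on the line, $3/4$ in the plane and $2/3$ in every higher dimension.

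**Keywords:** empirical risk minimization; isolation lemma; margin complexity; margin condition; model selection; smoothed analysis

## 1. Introduction

This paper asks where margin conditions come from. The data are $n$ independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,1\}$ with law $P$. Write $P_X$ for the law of $X$ and $u(x)=\mathbb E[Y\mid X=x]$ for the regression function. A classifier $t:\mathcal X\to\{-1,1\}$ has risk
$$R(t)=P(t(X)\ne Y)=\tfrac12\bigl(1-P_X(ut)\bigr)$$
and empirical risk $R_n(t)$. A *model* is a set $T$ of classifiers, and the excess risk within it is $\ell_T(t)=R(t)-\inf_TR$. If $T$ has VC dimension $V$, a minimizer $\hat t$ of $R_n$ over $T$ satisfies
$$\mathbb E\,\ell_T(\hat t)\le C\sqrt{V/n},\tag{1}$$
which cannot be improved in the worst case [6].

### 1.1. Local margin conditions

Let $d(t,t')=P_X(t\ne t')$. We say that $T$ satisfies the *local margin condition* with parameter $h$ if some $t^*\in T$ has the property
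$$\forall t\in T\qquad R(t)-R(t^*)\ge h\,d(t,t^*).\tag{2}$$
Under (2), the bound (1) improves to the order $V\ln(n)/(nh)$ [14, 18]. Such conditions go back to Mammen and Tsybakov [17]. If $T$ contains the Bayes classifier, (2) implies the local condition of Arlot and Bartlett [1] with $\varphi(x)=hx^2$. In general it is a Bernstein condition in the sense of [3].

The point of [1] is that $h$ can be much larger in some models than in others. That paper shows that local Rademacher penalties adapt to these differences for nested models, and that adaptation can fail otherwise. It exhibits model-dependent margins through one constructed distribution, and expects them to be common. This raises two questions. What value of $h$ should we expect when no condition is assumed? Which property of the model determines it?

### 1.2. Geometric margins

Learning theory has a second notion of margin, which involves no distribution. A *feature map* is a measurable map $\phi$ from $\mathcal X$ to the unit ball of $\ell^2$. Set
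$$\rho_\phi(T)=\inf_{t\in T}\ \sup_{|a|\le1}\ \inf_{x\in\mathcal X}\ t(x)\langle a,\phi(x)\rangle,\qquad \rho(T)=\sup_\phi\rho_\phi(T).$$
The number $1/\rho(T)$ is known as the margin complexity of $T$ [5, 16].

Given a finite measure $\mu$ on $\mathcal X$ and $k>0$, the soft-margin analogue is
$$A_\phi(t,k)=\min_{b\in\ell^2}\Bigl\{\int\bigl(1-t\langle b,\phi\rangle\bigr)_+\,d\mu+\frac{|b|^2}{k}\Bigr\},\qquad A_\phi(T,k)=\sup_{t\in T}A_\phi(t,k).\tag{3}$$
This is the population objective of a support vector machine on the noiseless labels $t$. Closely related measures of complexity are studied in [12].

### 1.3. Related results

Rates under an assumed margin condition are well understood; see [14, 18] and, recently, [10]. Without such an assumption, little can be gained over $n^{-1/2}$, even for a fixed distribution. Hanneke and Moran [9] show that, for VC classes with an infinite Littlestone tree, no prescribed rate $o(n^{-1/2})$ holds for all distributions.

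Faster rates in misspecified models have been obtained by allowing abstention [7], for the squared loss when the target is far from having several best approximations [20], and under the regularity assumptions of cube-root asymptotics [13]. In the analysis of support vector machines, geometric assumptions and noise assumptions enter as separate hypotheses [24].

Our viewpoint is that of smoothed analysis [23]. The closest tools are the isolation lemma [21] and the winner gaps of [4], which perturb each coordinate independently. In our terms this corresponds to orthonormal features, for which $\rho_\phi=|\mathcal X|^{-1/2}$ whatever the model. The translation argument behind Theorem 1 adapts ideas of Ta-Shma [25] and of Neel, Roth and Wu [22]. We also use Gaussian interpolation of a soft maximum [8] and offset symmetrization [15].

### 1.4. Our results

We perturb the regression function by a bounded random function of size $\sigma$. The perturbation may depend on an ambient class $S$, but not on the distribution or on the model $T\subset S$. We call $S$ *symmetric* if it is closed under exchanging the two labels, as half-spaces and decision trees are.

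Our main result, Theorem 4, identifies the two notions of margin for every symmetric class. On a finite domain, the largest parameter in (2) that a perturbation can guarantee with probability $1/2$ satisfies
$$\frac{\sigma\rho(S)}{12\sqrt{\ln(2|S|)\ln(8|\mathcal X|)}}\le h_\sigma(S)\le\sqrt2\,\sigma\rho(S).$$
For a symmetric VC class on any domain, in the framework of Section 2, the minimax excess risk over the worst model $T\subset S$ is
$$\sqrt{\frac{\min\{1,\inf_\phi A_\phi(S,n\sigma^2)\}}{n}}$$
within a factor of order $V\ln n$. The lower bound concerns procedures with values in $T$, and empirical risk minimization attains the upper bound.

Thus the VC dimension does not determine the margin. Conjunctions and parities of $D$ variables both have VC dimension of order $D$, yet $h_\sigma$ is polynomially small for the former and exponentially small for the latter.

Section 2 sets up the framework. Section 3 contains the positive results, including an oracle inequality with leading constant one for models that need not be nested. Section 4 gives the converses, the characterization and examples. Section 5 states the general isolation inequality on which the risk bounds rest, together with its own converse. Section 6 discusses the scope of the results, and Section 7 contains the proofs.

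## 2. The smoothed classification framework

Throughout, $S$ is a non-empty class of measurable classifiers, $n\ge2$ and $0<\sigma\le1/4$. Models are non-empty subsets of $S$, taken countable to avoid questions of measurability. The letters $c,C$ denote positive numerical constants that may change from line to line.

We adjoin to $\mathcal X$ a point $\partial$ at which every classifier predicts $+1$. It stands for the part of the population on which the candidates agree, and it is needed only for the lower bound on the risk. We write $-t$ for the classifier that is opposite to $t$ on $\mathcal X$. The class $S$ is symmetric if $t\in S$ implies $-t\in S$. Adding the opposites to a class changes neither $\rho_\phi$ nor $A_\phi$.

The reference measure in (3) satisfies $1\le\mu(\mathcal X)<\infty$. Let $\mathcal P(\mu)$ be the set of distributions on $(\mathcal X\cup\{\partial\})\times\{-1,1\}$ with $P_X\le\mu$ on $\mathcal X$. Their regression functions are arbitrary. For the counting measure on a finite domain, $\mathcal P(\mu)$ contains all distributions.

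A *perturbation* is a jointly measurable random function $g:\mathcal X\to[-1,1]$ on a standard probability space. Perturbations and feature maps are extended by $0$ at $\partial$. The perturbed distribution $P^g$ has marginal $P_X$ and regression function
$$(1-\sigma)u+\sigma g .$$
The function $g$ is drawn once, and the data are then sampled from $P^g$. From now on $R$ and $\ell_T$ refer to $P^g$, and expectations are over both $g$ and the data.

Feature maps and perturbations can be converted into each other.

- Given $\phi$ and $L>0$, let $G(x)=\sum_j\xi_j\phi_j(x)$ with independent standard Gaussian $\xi_j$. We denote by $g_{\phi,L}$ the truncation of $G/L$ to $[-1,1]$.
- Given $g$, we denote by $\phi_g(x)$ the random variable $g(x)$, viewed as an element of the separable space $L^2(\mathbb P)$. This is a feature map, with kernel $\mathbb E[g(x)g(x')]$.

We study two quantities. For finite $\mathcal X$, let $h_\sigma(S)$ be the supremum of the $h$ for which some perturbation has the following property: for every $P$ and every model $T\subset S$, condition (2) holds under $P^g$ with probability at least $1/2$. For general $\mathcal X$, let
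$$\mathcal R_{n,\sigma}(S,\mu)=\inf_g\ \sup_{T\subset S}\ \inf_{\hat t}\ \sup_{P\in\mathcal P(\mu)}\mathbb E\,\ell_T(\hat t),$$
where $\hat t$ ranges over the possibly randomized procedures with values in $T$.

## 3. From geometric margins to fast rates

### 3.1. Finite domains

**Theorem 1.** *Let $\mathcal X$ be finite, $\phi$ a feature map and $\delta\in(0,1)$. Let $g=g_{\phi,L}$ with $L=\sqrt{2\ln(4|\mathcal X|/\delta)}$. For every $P$ and every model $T$, with probability at least $1-\delta$, condition (2) holds under $P^g$ with*
$$h=\frac{\delta\,\sigma\,\rho_\phi(T)}{6\sqrt{\ln(2|T|)\ln(4|\mathcal X|/\delta)}} .$$

Theorem 1 is proved in Section 7.2. A single perturbation gives each model a margin parameter of its own. The data need not be separable in any sense, since $\rho_\phi(T)$ concerns only the classifiers.

### 3.2. VC classes

On an infinite domain the hard margin is often zero, and the soft margin takes its place. Suppose that $S$ has VC dimension at most $V$, where $V\ge1$, and put
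$$r_n(T)=\ln(n)\Biggl(\sqrt{\frac{V\,A_\phi(T,n\sigma^2)}{n}}+\frac Vn\Biggr).$$

**Theorem 2.** *Let $S$ have VC dimension at most $V$, let $\phi$ be a feature map, and let $g=g_{\phi,L}$ with $L=\sqrt{2\lceil\log_2n\rceil}$. For every $P\in\mathcal P(\mu)$ and every model $T\subset S$, any empirical risk minimizer $\hat t$ over $T$ satisfies*
$$\mathbb E\,\ell_T(\hat t)\le C\,r_n(T).$$

Theorem 2 is proved in Section 7.2.

**Remark 1.**

1. The estimator does not use $\phi$, $\mu$ or $\sigma$.
2. One perturbation can serve all sample sizes. Let $g_j$ be a perturbation given by Theorem 2 for $\lceil\log_2n\rceil=j$. Take these independent and put $g=\sum_{j\ge1}g_j/(j(j+1))$. Conditionally on the other terms, Theorem 2 applies at level $\sigma/(j(j+1))$. Since $A_\phi(T,k/\alpha)\le\alpha A_\phi(T,k)$ for $\alpha\ge1$, the cost is a factor $C\ln^2 n$.

### 3.3. Model selection without nesting

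The quantity $r_n$ of a union of models is the largest of their $r_n$. This allows us to drop the nestedness assumption.

**Corollary 1.** *In the setting of Theorem 2, let $(S_m)_{m\in\mathcal M}$ be any finite collection of models contained in $S$, with empirical risk minimizers $\hat s_m$. Let $\bar r_m$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\min\{r_n(S_m),1\}$. For $\delta\in(0,1)$ and a large enough numerical constant $C_0$, define*
$$\operatorname{pen}(m)=\frac{C_0\ln n}{\delta}\,\bar r_m,\qquad \hat m\in\arg\min_m\{R_n(\hat s_m)+\operatorname{pen}(m)\}.$$
*Then, for every $P\in\mathcal P(\mu)$, with probability at least $1-\delta$,*
$$R(\hat s_{\hat m})\le\min_m\Bigl\{\inf_{S_m}R+3\operatorname{pen}(m)\Bigr\}.$$

Corollary 1 is proved in Section 7.2. The remainder for $S_m$ involves the soft margin of $S_m$ alone, together with the VC dimension of $S$. There is no conflict with Theorem 2 of [1], because the distribution is perturbed and the penalty uses $\phi$, $\mu$ and $\sigma$.

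## 4. Matching bounds for symmetric classes

### 4.1. The converse and the characterization

No perturbation, Gaussian or not, can do better than the geometric margin of its own kernel.

**Theorem 3.** *Let $S$ be symmetric and let $g$ be any perturbation.*

*(i) Let $\mathcal X$ be finite. Suppose that, for every $P$ and every $t\in S$, the model $\{t,-t\}$ satisfies (2) under $P^g$ with probability at least $1/2$. Then $h\le\sqrt2\,\sigma\rho_{\phi_g}(S)$.*

*(ii) For any $\mathcal X$, there are $t\in S$ and $P_+,P_-\in\mathcal P(\mu)$ with the following property. Every procedure $\hat t$ with values in $T=\{t,-t\}$, even one that is randomized and knows $g$, satisfies*
$$\max_{P\in\{P_+,P_-\}}\mathbb E\,\ell_T(\hat t)\ge c\sqrt{\frac{\min\{1,A_{\phi_g}(S,n\sigma^2)\}}{n}} .$$

Combining the two directions gives our main result.

**Theorem 4.** *Let $S$ be symmetric.*

*(i) If $\mathcal X$ is finite, then*
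$$\frac{\sigma\rho(S)}{12\sqrt{\ln(2|S|)\ln(8|\mathcal X|)}}\le h_\sigma(S)\le\sqrt2\,\sigma\rho(S).$$

*(ii) If $S$ has VC dimension at most $V$ and $A(k)=\min\{1,\inf_\phi A_\phi(S,k)\}$, then*
$$c\sqrt{\frac{A(n\sigma^2)}n}\le\mathcal R_{n,\sigma}(S,\mu)\le C\,V\ln(n)\sqrt{\frac{A(n\sigma^2)}n}.$$

Theorems 3 and 4 are proved in Section 7.3.

**Remark 2.**

1. Like the counterexample of [1], Theorem 3 uses only two opposite classifiers. Within the stated factors, such pairs are therefore the only obstruction. If some perturbation separates them under every distribution, then a rescaled and truncated Gaussian field with the same kernel works for all models.
2. Linial and Shraibman [16] proved that $\rho(S)$ equals, within numerical factors, the discrepancy of the matrix $(t(x))_{t,x}$ in the sense of communication complexity. So part (i) also expresses the margin parameter through that quantity.

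### 4.2. Examples

**Proposition 1.**

*(i) Let $\mathcal X=\{-1,1\}^D$. For conjunctions of literals and their opposites, $h_\sigma(S)\ge c\sigma/D^2$. For parities and their opposites, $h_\sigma(S)\le\sqrt2\,\sigma2^{-D/2}$.*

*Now let $\mathcal X=[0,1]^D$, let $\mu$ be $K\ge1$ times Lebesgue measure, and let $n\sigma^2\ge2$. Write $\approx$ for equality up to constants and powers of $\ln n$, both depending only on $D$, $K$ and the class.*

*(ii) For trees with axis-parallel splits and at most $M$ leaves, $\mathcal R_{n,\sigma}(S,\mu)\approx1/(n\sigma)$.*

*(iii) For half-spaces, $\mathcal R_{n,\sigma}(S,\mu)\approx n^{-1/2}(n\sigma^2)^{-1/(2\min\{D,3\})}$.*

Proposition 1 is proved in Section 7.4. For $D\ge3$, the upper bound in (iii) comes from a truncated random affine function. The exponent $2/3$, familiar from cube-root asymptotics, thus appears with no regularity assumption on $u$. The lower bound shows that rougher perturbations improve on it only in dimensions one and two.

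## 5. A general isolation inequality

The mechanism behind Theorem 2 is not specific to the 0–1 loss. Let $T$ be a set with $N\ge2$ elements. Let $(z_t)_{t\in T}$ and $(\Psi_t)_{t\in T}$ be families in two Euclidean spaces, with $|z_t-z_{t'}|\le1$. For a deterministic function $R_0:T\to\mathbb R$ and a standard Gaussian vector $\xi$, put
$$F(t)=R_0(t)-\langle\xi,\Psi_t\rangle,\qquad \ell_F(t)=F(t)-\min F .$$
In the empirical minimization framework of [1], one may think of $z_t$ as a loss function in $L^2(P)$ and of $R_0$ as a risk plus an arbitrary penalty.

We call the system *$(B,\varepsilon)$-monotone* if there are vectors $a_t$ with $|a_t|\le B$ and
$$\forall t,t'\qquad\langle a_t-a_{t'},\Psi_t-\Psi_{t'}\rangle\ge|z_t-z_{t'}|^2-\varepsilon .\tag{4}$$
We call it *$(h,\varepsilon)$-isolating* if, for every $R_0$, with probability at least $3/4$, some minimizer $t^*$ of $F$ satisfies
$$\forall t\qquad\ell_F(t)\ge h\bigl(|z_t-z_{t^*}|^2-\varepsilon\bigr).\tag{5}$$
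The two properties are equivalent up to logarithmic factors.

**Theorem 5.** *Let $B,h>0$ and $\varepsilon\ge0$.*

*(a) Suppose the system is $(B,\varepsilon)$-monotone, and let $\zeta$ be a standard Gaussian vector independent of $\xi$. For every $R_0$ and $s>0$,*
$$\mathbb E\max_t\bigl\{\sqrt s\,\langle\zeta,z_t\rangle-\ell_F(t)\bigr\}\le\sqrt{\ln N}\Bigl(\sqrt{s\varepsilon}+\frac{sB}{\sqrt2}\Bigr).$$

*(b) If it is $(B,\varepsilon)$-monotone with $0<\varepsilon<1$, then it is $(h',C\varepsilon\ln N)$-isolating, where $1/h'=CB\sqrt{\ln N}\ln(2/\varepsilon)$.*

*(c) If it is $(h,\varepsilon)$-isolating and the $\Psi_t$ are distinct, then it is $(h^{-1}\sqrt{2\ln(2N)},\varepsilon)$-monotone.*

Theorem 5 is proved in Section 7.1. The slack $\varepsilon$ is what allows soft margins. With slack, the translated sets in the proof of Theorem 1 can overlap, so that argument is replaced by an integration by parts.

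## 6. Discussion

### 6.1. Scope of the lower bounds

The lower bounds use the facts that the perturbation is chosen before the marginal and that it changes only the regression function. They do not cover perturbations that are tailored to $P_X$ or that move $P_X$. For a given marginal, a finite model and a given Gaussian field, Theorem 5 provides a two-sided criterion instead. That criterion is uniform over penalties and does not need symmetry.

The risk lower bound also assumes that the procedure stays in the model. A procedure allowed to leave the model could gain by learning $g$ itself.

### 6.2. Is the supremum over models needed?

Both $h_\sigma(S)$ and $\mathcal R_{n,\sigma}(S,\mu)$ are uniform over the models contained in $S$. This uniformity is natural for model selection, and Corollary 1 relies on it. The positive results hold in particular for $T=S$. We do not know whether the converses hold for the single model $T=S$ for every symmetric class, because other classifiers may then beat both $t$ and $-t$.

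## 7. Proofs

We begin with Theorem 5, since Theorem 2 depends on it.

### 7.1. The isolation inequality

**Proof of Theorem 5(a).** Fix $\tau>0$. For $v\ge0$, define
$$H_v(t)=\sqrt v\,\langle\zeta,z_t\rangle-F(t),\qquad p_v(t)=\frac{e^{H_v(t)/\tau}}{\sum_{t'}e^{H_v(t')/\tau}},\qquad\Phi(v)=\tau\,\mathbb E\ln\sum_te^{H_v(t)/\tau}.$$
We have $\nabla_\xi p_v(t)=\tau^{-1}p_v(t)\bigl(\Psi_t-\sum_{t'}p_v(t')\Psi_{t'}\bigr)$. Gaussian integration by parts in $\xi$ gives
$$\mathbb E\sum_tp_v(t)\langle\xi,a_t\rangle=\frac1{2\tau}\,\mathbb E\sum_{t,t'}p_v(t)p_v(t')\langle a_t-a_{t'},\Psi_t-\Psi_{t'}\rangle .$$
The left-hand side is at most $\mathbb E\max_t\langle\xi,a_t\rangle\le B\sqrt{2\ln N}$. Hence, by (4),
$$Q(v):=\mathbb E\sum_{t,t'}p_v(t)p_v(t')|z_t-z_{t'}|^2\le\varepsilon+2\tau B\sqrt{2\ln N}.$$

Integration by parts in $\zeta$ gives, for $v>0$,
$$\Phi'(v)=\frac1{2\sqrt v}\,\mathbb E\sum_tp_v(t)\langle\zeta,z_t\rangle=\frac{Q(v)}{4\tau}.$$
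The function $\Phi$ is continuous at $0$, and $\mathbb E\max H_v\le\Phi(v)\le\mathbb E\max H_v+\tau\ln N$. Therefore
$$\mathbb E\max H_s-\mathbb E\max H_0\le\tau\ln N+\frac{s\varepsilon}{4\tau}+sB\sqrt{\frac{\ln N}2}.$$
The left-hand side is the expectation to be bounded. Taking the infimum over $\tau$ completes the proof. ∎

**Proof of Theorem 5(b).** For $\lambda>0$, let
$$\omega(\lambda)=\max_{t,t'}\{\lambda|z_t-z_{t'}|-\ell_F(t)-\ell_F(t')\}\ge0 .$$
Take $s=\pi\lambda^2/2$. We use the identity $2\max\{x,y\}=x+y+|x-y|$ and the fact that shifting a centred Gaussian variable cannot decrease its first absolute moment. For fixed $\xi$ and any pair $t,t'$, they give
$$2\,\mathbb E_\zeta\max_{t''}\{\sqrt s\langle\zeta,z_{t''}\rangle-\ell_F(t'')\}\ge\lambda|z_t-z_{t'}|-\ell_F(t)-\ell_F(t').$$
So (a) implies $\mathbb E\,\omega(\lambda)\le3\sqrt{\ln N}(\lambda\sqrt\varepsilon+\lambda^2B)$.

Let $J=\lceil\log_2(2/\varepsilon)\rceil$, and set
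$$r_i=96\cdot2^i\sqrt{\varepsilon\ln N},\qquad\lambda_i=\frac{r_i}{48JB\sqrt{\ln N}}.$$
Note that $r_J>1$. By Markov's inequality,
$$\mathbb P\bigl(\omega(\lambda_i)>\lambda_ir_i/2\bigr)\le\frac{2^{-i}}{16}+\frac1{8J}.$$
With probability at least $3/4$, none of these events occurs for $0\le i<J$. In that case, let $t^*$ minimize $F$. If $r_i\le|z_t-z_{t^*}|<2r_i$, then
$$\ell_F(t)\ge\frac{\lambda_ir_i}2\ge\frac{|z_t-z_{t^*}|^2}{384JB\sqrt{\ln N}}.$$
If $|z_t-z_{t^*}|<r_0$, then (5) holds trivially with slack $r_0^2$. ∎

**Proof of Theorem 5(c).** Since the $\Psi_t$ are distinct, for each $R_0$ the minimizer $t^*$ of $F$ is almost surely unique. Fix a probability vector $q$ on $T$ and let $p_t=q_t/2+1/(2N)$.

We first choose $R_0$ so that $t^*$ has law $p$, as in semi-discrete optimal transport. The convex function
$$R_0\mapsto\mathbb E\max_t\{\langle\xi,\Psi_t\rangle-R_0(t)\}+\sum_tp_tR_0(t)$$
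is invariant under adding constants. By Jensen's inequality it is at least $(\max R_0-\min R_0)/(2N)$, so it has a minimizer. Its partial derivatives are $p_t-\mathbb P(t^*=t)$, and they vanish at that minimizer.

For this $R_0$, let $a_t=\mathbb E[\xi\mid t^*=t]$. Jensen's inequality gives
$$e^{|a_t|^2}\le\mathbb E[e^{\langle a_t,\xi\rangle}\mid t^*=t]\le e^{|a_t|^2/2}/p_t,$$
so $|a_t|^2\le2\ln(2N)$. Let $\gamma_t$ be the conditional probability of (5) given $t^*=t$. Then $\sum_tp_t(1-\gamma_t)\le1/4$, and hence $\sum_tq_t\gamma_t\ge1/2$.

Taking the conditional expectation of $F(t')-F(t)$ given $t^*=t$, we obtain
$$R_0(t')-R_0(t)+\langle a_t,\Psi_t-\Psi_{t'}\rangle\ge h\gamma_t\bigl(|z_t-z_{t'}|^2-\varepsilon\bigr)_+ .$$
Adding the same inequality with $t$ and $t'$ exchanged eliminates $R_0$:
$$\langle a_t-a_{t'},\Psi_t-\Psi_{t'}\rangle\ge h(\gamma_t+\gamma_{t'})\bigl(|z_t-z_{t'}|^2-\varepsilon\bigr)_+ .\tag{6}$$

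The pairs $(a,\gamma)$ that satisfy (6), $\max_t|a_t|^2\le2\ln(2N)$ and $\gamma\in[0,1]^T$ form a compact convex set. For each $q$, this set contains a pair with $\sum_tq_t\gamma_t\ge1/2$. By the minimax theorem, it contains a pair with $\gamma_t\ge1/2$ for every $t$. The vectors $a_t/h$ then satisfy (4). ∎

### 7.2. Upper bounds and the oracle inequality

In the next two proofs we use
$$R_0(t)=\tfrac12\bigl(1-(1-\sigma)P_X(ut)\bigr),\qquad\Psi_t=\frac\sigma{2L}P_X(t\phi).\tag{7}$$
Then $F(t)=R_0(t)-\langle\xi,\Psi_t\rangle$ is the formula for $R(t)$ with $g$ replaced by the untruncated field $G/L$. Only finitely many vectors of $\ell^2$ occur in each argument, so we may work in their span. For any $b\in\ell^2$,
$$\langle b,\Psi_t-\Psi_{t'}\rangle=\frac\sigma L\,P_X\bigl(\mathbf 1_{t\ne t'}\,t\,\langle b,\phi\rangle\bigr).\tag{8}$$

**Proof of Theorem 1.** We may assume that $\rho=\rho_\phi(T)>0$. After identifying classifiers that agree $P_X$-almost surely, we may also assume that $d(t,t')>0$ for $t\neq t'$. Choose $|a_t|\le1$ with $t\langle a_t,\phi\rangle\ge\rho$ on $\mathcal X$, and put $\beta=\delta/(4\sqrt{\ln(2|T|)})$.

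Let $t^*(\xi)$ be the first minimizer of $F$ in a fixed ordering, and let $E_t=\{\xi:t^*(\xi)=t\}$. By (8), on the translated set $E_t+\beta a_t$ we have
$$\forall t'\in T\qquad F(t')-F(t)\ge\frac{\sigma\beta\rho}L\,d(t,t').\tag{9}$$
In particular, $t$ is the unique minimizer there, so the translated sets are disjoint. By the formula for a shifted Gaussian density, their total probability is
$$\mathbb E\exp\Bigl(-\beta\langle\xi,a_{t^*(\xi)}\rangle-\frac{\beta^2}2|a_{t^*(\xi)}|^2\Bigr)\ge1-\beta\sqrt{2\ln|T|}-\frac{\beta^2}2\ge1-\frac\delta2 .$$
Moreover, $\max_x|G(x)|\le L$ with probability at least $1-\delta/2$, and then $F=R$. On the intersection of the two events, (9) gives the result. ∎

**Proof of Theorem 2.** Write $Z=R-R_n$ and
$$\Delta(T)=\sup_{t,t'\in T}\Bigl\{Z(t)-Z(t')-\tfrac12\ell_T(t)-\tfrac12\ell_T(t')\Bigr\}\in[0,2].$$
Suppose that $t\in T$ satisfies $R_n(t)\le\inf_TR_n+\alpha$. Then $\ell_T(t)-\ell_T(t')\le\alpha+Z(t)-Z(t')$ for all $t'\in T$. Letting $\ell_T(t')\to0$ gives
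$$\ell_T(t)\le2\alpha+2\Delta(T).\tag{10}$$
It therefore suffices to prove that
$$\mathbb E\,\Delta(T)\le C\,r_n(T).\tag{11}$$

*Step 1: symmetrization.* The variable $\Delta(T)$ is the sum of the two suprema $\sup_t\{\pm Z(t)-\ell_T(t)/2\}$. Condition on $g$ and symmetrize each of them with Rademacher signs $\epsilon_i$. This gives
$$\mathbb E\,\Delta(T)\le\mathbb E\sup_{t\in T}\Bigl\{\frac2n\sum_i\epsilon_iY_it(X_i)-\ell_T(t)\Bigr\}.$$
The marginal of $P^g$ does not depend on $g$. Hence $g$, $(X_i)$ and $(\epsilon_iY_i)$ are independent, and the last sequence is again Rademacher. By Jensen's inequality we may replace it with $\sqrt{\pi/2}$ times a standard Gaussian vector $\zeta$. With $z_t=(t(X_i))_{i\le n}/(2\sqrt n)$ and $s=8\pi/n$, we obtain
$$\mathbb E\,\Delta(T)\le\mathbb E\sup_{t\in T}\{\sqrt s\,\langle\zeta,z_t\rangle-\ell_T(t)\}.\tag{12}$$
Here $|z_t-z_{t'}|^2=d_n(t,t')$, the empirical frequency of $\{t\ne t'\}$.

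Let $\varepsilon_n=\sup_{t,t'\in T}\{d_n(t,t')-2d(t,t')\}\ge0$. The sets $\{t\ne t'\}$ have at most $\Pi=(2n+1)^{2V}$ traces on $2n$ points. The relative deviation inequality [6, Theorem 5.1] states that, with probability at least $1-e^{-x}$, all pairs satisfy
$$d_n-d\le2\sqrt{d_n\,(\ln(4\Pi)+x)/n}.$$
On this event $\varepsilon_n\le4(\ln(4\Pi)+x)/n$. Thus $\mathbb E\,\varepsilon_n\le CV\ln(n)/n$.

*Step 2: reduction to a finite Gaussian problem.* Fix $X_1,\dots,X_n$. By Haussler's bound [11], a class of VC dimension at most $V$ has, for the disagreement distance of any probability measure, an $\alpha$-net with at most $e(V+1)(2e/\alpha)^V$ elements. Let $T_0\subset T$ be such a net for $(d+d_n)/2$ and $\alpha=1/(4n)$.

The net does not depend on $g$, and $\ln|T_0|\le CV\ln n$. Every $t\in T$ has a $t_0\in T_0$ with $z_t=z_{t_0}$ and $|R(t)-R(t_0)|\le1/(2n)$. Also, since $G(x)$ has variance at most one,
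$$\mathbb E\max_{T_0}|R-F|\le\tfrac12\,\mathbb E\,P_X|g-G/L|\le\tfrac12e^{-L^2/2}\le\frac1{2n}.$$
So the conditional expectation of the supremum in (12) is at most
$$\frac2n+\mathbb E_{\xi,\zeta}\max_{t\in T_0}\{\sqrt s\,\langle\zeta,z_t\rangle-\ell_F(t)\},\tag{13}$$
where $\ell_F$ is computed on $T_0$. The last term vanishes if $|T_0|=1$.

*Step 3: monotonicity.* Write $A=A_\phi(T,n\sigma^2)$, and let $b_t$ attain the minimum in (3) with $k=n\sigma^2$. The vectors $a_t=(L/\sigma)b_t$ satisfy $|a_t|\le L\sqrt{nA}$. By (8) and $P_X\le\mu$,
$$\langle a_t,\Psi_t-\Psi_{t'}\rangle\ge d(t,t')-\int(1-t\langle b_t,\phi\rangle)_+\,d\mu\ge d(t,t')-A .$$
Adding the same inequality with $t$ and $t'$ exchanged gives
$$\langle a_t-a_{t'},\Psi_t-\Psi_{t'}\rangle\ge|z_t-z_{t'}|^2-(2A+\varepsilon_n).$$
By Theorem 5(a), the quantity (13) is at most
$$\frac2n+C\sqrt{V\ln n}\Biggl(\sqrt{\frac{2A+\varepsilon_n}n}+L\sqrt{\frac An}\Biggr).$$
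Integrating over the $X_i$ and using $L\le C\sqrt{\ln n}$ proves (11). ∎

**Proof of Corollary 1.** We group the models into a nested family and then follow the argument of Bartlett [2]. Put $\kappa=C_0\ln(n)/\delta$.

The numbers $\bar r_m$ take at most $C\ln n$ values. For each such value $r$, let $U_r$ be the union of the $S_m$ with $\bar r_m\le r$. We have $\mathbb E\,\Delta(U_r)\le Cr$, by (11) if $r<1$ and trivially if $r=1$. For $C_0$ large enough, Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$\Delta(U_r)\le\kappa r/8\quad\text{for every } r.$$
Work on this event, fix $m$, and write $\tilde s=\hat s_{\hat m}$.

Suppose first that $\bar r_{\hat m}\le r:=\bar r_m$. Then $\tilde s\in U_r$ and $R_n(\tilde s)\le\inf_{U_r}R_n+\kappa r$. By (10), $\ell_{U_r}(\tilde s)\le3\kappa r$. This gives the claim, because $S_m\subset U_r$.

Otherwise $r:=\bar r_{\hat m}\ge2\bar r_m$. Then $\tilde s$ minimizes $R_n$ over $U_r$, so $\ell_{U_r}(\tilde s)\le\kappa r/4$ by (10). For every $t\in S_m$, the definitions of $\hat m$ and $\Delta$ give
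$$\frac{\kappa r}2\le R_n(t)-R_n(\tilde s)\le\frac32\,\ell_{U_r}(t)+\frac{\kappa r}8 .$$
Hence $\ell_{U_r}(t)\ge\kappa r/4$, and so $R(\tilde s)\le R(t)$. ∎

### 7.3. Lower bounds and the characterization

We need the dual form of the support vector machine.

**Lemma 1.** *For every $\phi$, $t$ and $k>0$,*
$$A_\phi(t,k)=\max_{0\le w\le1}\Bigl\{\mu(w)-\frac k4|\mu(wt\phi)|^2\Bigr\}\qquad\text{and}\qquad A_\phi(t,k)\ge\min\Bigl\{\frac12,\frac1{4k}\Bigr\},$$
*where $w$ ranges over measurable functions on $\mathcal X$.*

*Proof.* The objective in (3) is the maximum over $w$ of $\mu(w)-\langle b,\mu(wt\phi)\rangle+|b|^2/k$. This expression is convex and continuous in $b$. It is affine and weakly continuous in $w$, which ranges over a weakly compact convex subset of $L^2(\mu)$. Exchanging the two optimizations by the minimax theorem gives the identity.

For the inequality, $\mu(\mathcal X)\ge1$ implies that the objective is at least $(1-|b|)_++|b|^2/k$. It remains to distinguish $|b|\le1/2$ from $|b|>1/2$. ∎

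**Proof of Theorem 3(i).** Assume $h>0$ and fix $t\in S$. Take $u=0$ and any marginal $P_X$ carried by $\mathcal X$. For $\{t,-t\}$, condition (2) reads $\sigma|P_X(gt)|\ge h$. Hence
$$|P_X(t\phi_g)|^2=\mathbb E\bigl[P_X(gt)^2\bigr]\ge\frac{h^2}{2\sigma^2}.$$
So the convex hull of $\{t(x)\phi_g(x):x\in\mathcal X\}$ lies at distance at least $h/(\sqrt2\sigma)$ from the origin. Its nearest point $y$ satisfies $t(x)\langle y,\phi_g(x)\rangle\ge|y|^2$ for all $x$. The unit vector $y/|y|$ therefore achieves margin at least $h/(\sqrt2\sigma)$. ∎

**Proof of Theorem 3(ii).** Write $A=A_{\phi_g}(S,n\sigma^2)$, and choose $t$ with $A_{\phi_g}(t,n\sigma^2)\ge A/2$. Lemma 1 provides $w$ such that $m=\mu(w)\ge A/2$ and
$$\mathbb E\,W^2\le\frac{4m}n,\qquad\text{where }W=\sigma\mu(wtg).\tag{14}$$
If $m>1$, replace $w$ by $w/m$. Then (14) holds with $m=1$. We may thus assume that $\min\{A/2,1\}\le m\le1$, and it suffices to prove the lower bound $c\sqrt{m/n}$. All regression functions below vanish at $\partial$.

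*Case $nm\ge256$.* Let $\theta=4/\sqrt{nm}\le1/4$. Define $P_\pm$ by
$$P_X=w\mu+(1-m)\delta_\partial,\qquad u_\pm=\pm\frac{\theta t}{1-\sigma}\ \text{ on }\mathcal X .$$
Under $P_\pm^g$,
$$R(-t)-R(t)=\pm4\sqrt{m/n}+W .$$
By (14), $|W|\le3\sqrt{m/n}$ with probability at least $5/9$. Fix such a $g$. The better classifier is $t$ under $P_+^g$ and $-t$ under $P_-^g$, and the wrong choice costs at least $\sqrt{m/n}$.

The two regression functions $\sigma g\pm\theta t$ take values in $[-1/2,1/2]$. For $\pm1$-valued variables with means $a$ and $b$, the Kullback–Leibler divergence is at most $(a-b)^2/(1-b^2)$. The divergence between the two laws of the sample is therefore at most $6nm\theta^2=96$.

The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ [26, Lemma 2.6]. Integrating over $g$ gives the bound.

*Case $nm<256$.* Now $\sqrt{m/n}<16/n$. Let $P_X$ equal $\mu/(n\mu(\mathcal X))$ on $\mathcal X$, with its remaining mass at $\partial$, and take $u_\pm=\pm t$ on $\mathcal X$. For every $g$, the better classifier under $P^g_\pm$ is $\pm t$, and the wrong choice costs at least $(1-2\sigma)/n\ge1/(2n)$.

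With probability $(1-1/n)^n\ge1/4$, all observations fall at $\partial$, and the two laws of the sample agree on this event. The average of the two expected excess risks is thus at least $1/(16n)$. ∎

**Proof of Theorem 4.** For (i), apply Theorem 1 with $\delta=1/2$, use $\rho_\phi(T)\ge\rho_\phi(S)$, and take the supremum over $\phi$. The other inequality is Theorem 3(i).

The lower bound in (ii) follows from Theorem 3(ii). If $A(n\sigma^2)=1$, the upper bound follows from (1). Otherwise, choose $\phi$ with $A_\phi(S,n\sigma^2)\le2A(n\sigma^2)$ and apply Theorem 2. The term $V\ln(n)/n$ is absorbed, because $A(n\sigma^2)\ge1/(4n)$ by Lemma 1. ∎

### 7.4. Proof of Proposition 1

(i) Take $\phi(x)=(x/\sqrt{2D},1/\sqrt2)$. For a conjunction of literals $l_i(x)=\pm x_i$, $i\in I$, the function $1+\sum_{i\in I}(l_i-1)$ equals $1$ when all literals are true and is at most $-1$ otherwise. It has the form $\langle a,\phi\rangle$ with $|a|\le2D$. Thus $\rho(S)\ge1/(2D)$, while $\ln(2|S|)\le CD$.

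For parities, let $\nu$ be the uniform distribution and $\phi$ any feature map. Parseval's identity gives $\sum_t|\nu(t\phi)|^2\le1$, where the sum is over the $2^D$ parities. Hence $\rho_\phi(S)\le\min_t|\nu(t\phi)|\le2^{-D/2}$. Both claims now follow from Theorem 4(i).

For (ii) and (iii), by Theorem 4(ii) it suffices to estimate $A(k)$ for $k\ge2$. Multiplying $\mu$ by $K$ changes $A$ by a factor between $1$ and $K$, so we take $\mu$ to be Lebesgue measure. Constants may now depend on $D$ and $M$.

(ii) Let $J=\lceil\log_2k\rceil$. As coordinates of $\phi$, take the indicators of all products of dyadic intervals of length at least $2^{-J}$, divided by $(J+1)^{D/2}$.

Up to a set of volume $2D2^{-J}$, each leaf is a disjoint union of at most $(2J)^D$ such boxes. Let $\langle b,\phi\rangle$ equal $t$ on these boxes and $0$ elsewhere. The integral in (3) is then at most $C2^{-J}$, and $|b|^2\le CJ^{2D}$. Together with Lemma 1, this gives
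$$\frac1{4k}\le A(k)\le\frac{C\ln^{2D}k}k .$$

(iii) The case $D=1$ is contained in (ii). Let $D\ge2$ and $q=\min\{D,3\}$. We show that $A(k)$ is of order $k^{-1/q}$, up to a logarithm. On the cube, every half-space is almost everywhere of the form $t(x)=\operatorname{sign}(\langle\theta,x\rangle-r)$ with $|\theta|=1$ and $|r|\le2\sqrt D$.

*Upper bound for $D\ge3$.* Take $\phi(x)=(x,1)/\sqrt{D+1}$ and $\langle b,\phi(x)\rangle=(\langle\theta,x\rangle-r)/\varepsilon$. The objective in (3) is at most $C(\varepsilon+1/(k\varepsilon^2))$. Choose $\varepsilon=k^{-1/3}$.

*Upper bound for $D=2$.* As coordinates of $\phi$, take the indicators of the dyadic squares of side at least $2^{-J}$, divided by $\sqrt{J+1}$. A line meets at most $C2^j$ squares of side $2^{-j}$. So there are at most $C2^J$ maximal squares on which $t$ is constant, and they cover all but an area $C2^{-J}$. The objective is at most $C(2^{-J}+(J+1)2^J/k)$. Choose $2^J$ of order $\sqrt k$.

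*Lower bound.* We use a Fourier argument of the kind familiar in geometric discrepancy [19]. For $0<\varepsilon\le1$, let $\psi(v)=\operatorname{sign}(v)\mathbf 1_{|v|\le\varepsilon}$. Its Fourier transform satisfies $|\hat\psi(s)|\le\min\{\varepsilon^2|s|,2\varepsilon\}$. For $f\in L^2([0,1]^D)$, put
$$I_f(\theta,r)=\int f(x)\,\psi(\langle\theta,x\rangle-r)\,dx .$$
Plancherel's formula in $r$, followed by polar coordinates, gives
$$\int_{|\theta|=1}\int_{\mathbb R}I_f^2\,dr\,d\theta=C\int_{\mathbb R^D}|\hat f(y)|^2\,|\hat\psi(|y|)|^2\,|y|^{1-D}\,dy\le C\varepsilon^{q+1}\|f\|_2^2 .\tag{15}$$
For $D=2$, the inequality uses $|\hat\psi(s)|^2\le2\varepsilon^3|s|$. For $D\ge3$, it uses $|\hat\psi(s)|^2\le\varepsilon^4s^2$, together with $|\hat f|\le\|f\|_2$ on $\{|y|\le1\}$ and Plancherel's formula on $\{|y|>1\}$.

Now let $\phi$ be any feature map. Apply Lemma 1 with $w(x)=|\psi(\langle\theta,x\rangle-r)|$ to obtain
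$$A_\phi(S,k)\ge\mu(w)-\frac k4\sum_jI_{\phi_j}(\theta,r)^2 .$$
Average over $\theta$ and over $|r|\le2\sqrt D$. We have $\int\mu(w)\,dr=2\varepsilon$ and $\sum_j\|\phi_j\|_2^2\le1$. Hence (15) gives
$$A_\phi(S,k)\ge c\varepsilon-Ck\varepsilon^{q+1}.$$
Taking $\varepsilon$ to be a small multiple of $k^{-1/q}$ yields $A(k)\ge ck^{-1/q}$. ∎
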